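# A Spectral Conjugate Gradient Method on Smooth Functions: Polynomial Complexity for δ > 1/2 and Linear Convergence under a Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jian, Yang, Jiang, Liu and Liu proved that their spectral conjugate gradient method with the standard Wolfe line search satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We strengthen this theorem without changing the method, keeping these two assumptions throughout. First, we obtain a gradient bound that improves as line search errors accumulate. Second, if the sufficient decrease parameter exceeds $1/2$, the method reaches $\|g_k\|\le\epsilon$ in $O(\epsilon^{-3})$ iterations on $C^3$ functions and in $O(\epsilon^{-2}\ln^3(1/\epsilon))$ iterations on $C^4$ functions. Third, for all Wolfe parameters, the whole sequence converges faster than every power of $1/k$ if, near its stationary points, the objective is $C^2$ and satisfies the Łojasiewicz inequality with exponent $1/2$. Saddle points are allowed. The convergence is linear if the Hessian is also Hölder continuous, and an example shows that continuity of the Hessian is not enough for this. The upper bounds hold for every choice of Wolfe steps and need neither convexity nor restarts.

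**Keywords:** unconstrained optimization; spectral conjugate gradient method; Wolfe line search; iteration complexity; linear convergence

## 1. Introduction

Conjugate gradient methods (CGMs) store only a few vectors, which makes them a standard tool for the unconstrained problem

$$\min\{f(x)\mid x\in R^n\},$$

where $f$ is continuously differentiable with gradient $g$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A spectral conjugate gradient method (SCGM), in the sense of Birgin and Martínez [1], has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1}\quad(k>1).\tag{1}$$

The steplength $\alpha_k>0$ is commonly required to satisfy the Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1.\tag{2}$$

For $\theta_k=1$, the choices

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}$$

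give the Fletcher–Reeves (FR) method [2] and the Dai–Yuan (DY) method [3]. The classical theorems for these methods [3–5] conclude that $\liminf\|g_k\|=0$.

Jian, Yang, Jiang, Liu and Liu [6] introduced the JYJLL-SCGM, whose parameters are

$$\theta_k=1+\frac{|g_k^Td_{k-1}|}{-g_{k-1}^Td_{k-1}},\qquad 
\beta_k=\frac{\|g_k\|^2-(g_k^Td_{k-1})^2/\|d_{k-1}\|^2}{\max\{\|g_{k-1}\|^2,\ d_{k-1}^T(g_k-g_{k-1})\}}.\tag{3}$$

Their main theorem states that $\liminf\|g_k\|=0$ under (2), provided that the level set is bounded and $g$ is Lipschitz continuous near it. The proof gives only an iteration bound exponential in $\epsilon^{-2}$, and it does not show that the iterates converge.

The obstacle to stronger results is that $d_k$ may become almost orthogonal to $g_k$ and stay so, as Powell [7] observed for the FR method. The theory of Absil, Mahony and Andrews [8] on convergence of iterates covers Wolfe line search methods only under an angle condition that rules this out. Polynomial complexity is known for other CGMs with restarts or safeguards; see Chan-Renous-Legoubin and Royer [9], Neumaier, Kimiaei and Azmi [10], and Mohammad et al. [11]. Reference [10] also proves linear convergence to a strong local minimizer. For the unrestarted FR method, Das Gupta et al. [12] obtained a nonasymptotic bound with exact line search on smooth strongly convex functions, but its contraction factor tends to one as $k\to\infty$.

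Our starting point is that the spectral parameter in (3) turns each line search error into a damping of the previous direction. Under the assumptions of [6], this leads to the following results.

1. With no further assumption, $\min_{k\le N}\|g_k\|^2$ is at most a constant divided by the accumulated damping (Theorem 1).
2. If $\delta>1/2$ and $f\in C^4$, the complexity is $O(\epsilon^{-2}\ln^3(1/\epsilon))$, which is the usual steepest descent bound up to logarithms. For $f\in C^3$ it is $O(\epsilon^{-3})$ (Theorem 2).
3. For all $\delta$ and $\sigma$, the iterates converge if $f$ is $C^2$ and satisfies a Łojasiewicz inequality with exponent $1/2$ near its stationary points. The rate is linear if the Hessian is Hölder continuous (Theorem 3).
4. For $\delta<1/2$, the rate proved for a merely continuous Hessian is optimal (Theorem 4).

To our knowledge, no published result gives conclusions 2 or 3 for an unrestarted method of FR or DY type with arbitrary Wolfe steps.

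## 2. Algorithm and the Damping Property

We study the method of [6] with the line search (2).

**Algorithm 1 (JYJLL-SCGM [6]).**

*Step 0.* Choose $x_1$, $0<\delta<\sigma<1$ and $\epsilon\ge0$. Put $d_1=-g_1$ and $k=1$.

*Step 1.* Stop if $\|g_k\|\le\epsilon$.

*Step 2.* Take any $\alpha_k>0$ satisfying (2), and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* Form $d_{k+1}$ from (1) and (3), increase $k$ by one, and return to Step 1.

For as long as the gradients are nonzero, define

$$p_k=-g_k^Td_k,\quad u_k=\frac{d_k}{p_k},\quad t_k=\|u_k\|^2,\quad h_k=\alpha_kp_k,\quad l_k=g_{k+1}^Tu_k .$$

The quantity $t_k$ comes from the proof of Dai and Yuan [3]. The number $l_k$ is the relative line search error, and it vanishes for an exact step. We have $g_k^Tu_k=-1$ and $s_k:=x_{k+1}-x_k=h_ku_k$, and (2) becomes

$$f_k-f_{k+1}\ge\delta h_k,\qquad l_k\ge-\sigma.\tag{4}$$

In the notation of the next lemma, Lemma 1 of [6] says that $p_k>0$ and $0\le\gamma_k\le1$. The additional inequality (6) is the damping property.

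**Lemma 1.** *Algorithm 1 satisfies $p_k\ge\|g_k\|^2$. The numbers $\gamma_k=\beta_{k+1}p_k/p_{k+1}$ lie in $[0,1]$, and*

$$u_{k+1}=\gamma_ku_k-(1+\gamma_kl_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad t_{k+1}=\gamma_k^2t_k+\frac{1-\gamma_k^2l_k^2}{\|g_{k+1}\|^2},\tag{5}$$

$$\gamma_k|l_k|(1+l_k)\le1-\gamma_k.\tag{6}$$

*Furthermore,*

$$\gamma_k(1+l_k)\le1,\qquad 0<1+\gamma_kl_k\le2,\qquad -\gamma_kl_k(1+\gamma_kl_k)\le2(1-\gamma_k).\tag{7}$$

**Proof.** We have $p_1=\|g_1\|^2$. Suppose that $p_k>0$, and write $l=l_k>-1$. By (3), $\theta_{k+1}=1+|l|$, and $b:=\beta_{k+1}p_k/\|g_{k+1}\|^2$ lies in $[0,1/(1+l)]$. Hence

$$r:=\frac{p_{k+1}}{\|g_{k+1}\|^2}=1+|l|-bl\ge1 .$$

Since $1\ge b(1+l)$, we also have

$$r\ge b(1+l)(1+|l|)-bl=b\big(1+|l|(1+l)\big).$$

As $\gamma:=\gamma_k=b/r$, this proves (6) and $0\le\gamma\le1$.

By (1), $u_{k+1}-\gamma u_k$ is a multiple of $g_{k+1}$, and the multiple is determined by $g_{k+1}^Tu_{k+1}=-1$. This gives the first identity in (5), and taking squared norms gives the second.

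If $l\ge0$, then (6) gives $\gamma l\le1-\gamma$, and (7) follows. If $l<0$, the first two assertions of (7) are clear, and

$$-\gamma l(1+\gamma l)=\gamma|l|(1-\gamma)+\gamma^2|l|(1+l)\le2(1-\gamma).\qquad\square$$

## 3. Convergence Analysis

The following is the assumption of [6], needed here only for the given initial point.

**Assumption 1.** (H1) *The level set $\Lambda=\{x\mid f(x)\le f(x_1)\}$ is bounded.* (H2) *The gradient is Lipschitz continuous with constant $L$ on a neighborhood of $\Lambda$.*

Since $1+l_k=(g_{k+1}-g_k)^Tu_k\le Lh_kt_k$, it follows from (4) that

$$h_kt_k\ge\frac{1-\sigma}{L},\qquad f_k-f_{k+1}\ge\frac{\delta(1-\sigma)}{Lt_k}.\tag{8}$$

This is Zoutendijk's estimate [4].

### 3.1. A Gradient Bound under the Original Assumption

**Theorem 1.** *Suppose that Assumption 1 holds and that $g_1,\dots,g_{N+1}$ are nonzero. Then Algorithm 1 satisfies*

$$\min_{k\le N}\|g_k\|^2\le\frac{L(f_1-\min f)}{\delta(1-\sigma)\,\max\left\{\ln(N+1),\ \sum_{k=1}^N(1-\gamma_k)\right\}},\tag{9}$$

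*where $1-\gamma_k\ge\frac{1-\sigma}{2}\min\{|l_k|,1\}$.*

**Proof.** Let $a=\min_{k\le N}\|g_k\|^2$, and define $T_1=1$ and $T_{k+1}=\gamma_k^2T_k+1$. By (5), $t_k\le T_k/a$ for $k\le N$. Thus (8) gives

$$a\sum_{k=1}^N\frac1{T_k}\le\frac{L(f_1-\min f)}{\delta(1-\sigma)}.$$

Since $T_k\le k$, the sum is at least $\ln(N+1)$. It is also at least $\sum_{k\le N}(1-\gamma_k)$, because

$$0\le\ln T_{N+1}\le\sum_{k=1}^N\Big(\frac{T_{k+1}}{T_k}-1\Big)=\sum_{k=1}^N\frac1{T_k}-\sum_{k=1}^N(1-\gamma_k^2).$$

Finally, (6) gives $\gamma_k\le1/(1+(1-\sigma)|l_k|)$, which implies the last assertion. $\square$

The logarithmic term in (9) recovers the theorem of [6]. The second term gives complexity $O(\epsilon^{-2})$ whenever $|l_k|$ exceeds a fixed positive constant on a fixed fraction of the steps.

### 3.2. Complexity for Arbitrary Wolfe Steps

When $\delta>1/2$ and $f$ is smoother, no condition on the errors is needed.

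**Theorem 2.** *Suppose that* (H1) *holds and $1/2<\delta<\sigma<1$. As $\epsilon\to0$, the number of iterations of Algorithm 1 is*

$$O(\epsilon^{-3})\ \text{ if } f\in C^3(R^n),\qquad O\big(\epsilon^{-2}\ln^3(1/\epsilon)\big)\ \text{ if } f\in C^4(R^n).$$

*The constants depend only on $\delta$, $\sigma$, the diameter of $\Lambda$, and bounds on the convex hull of $\Lambda$ for the derivatives of $f$ up to the stated order.*

**Proof.** Let $f\in C^{q+1}$ with $q\in\{2,3\}$; then (H2) holds automatically. The letters $c,C$ denote positive constants with the stated dependence. Let $\epsilon$ be small, and suppose that $\|g_k\|>\epsilon$ for $k\le N+1$. We may assume that $N\le\epsilon^{-4}$, since otherwise the bound for $N=\lfloor\epsilon^{-4}\rfloor$ gives a contradiction.

Let $\eta,\rho\in(0,1/2)$ be small constants, to be fixed in Step 1. Call a step $k\le N$

- *damped* if $\gamma_k<1-\eta$;
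- *long* if $\|s_k\|^q\ge\rho\min\{t_k^{-1/2},\epsilon^{3/2}\}$;
- *plain* if it is neither damped nor long.

By Theorem 1, there are $O(\epsilon^{-2})$ damped steps. By (6) and $\|s_k\|=h_k\sqrt{t_k}$, a plain step satisfies

$$|l_k|\le\frac{2\eta}{1-\sigma},\qquad \|s_k\|^{q+1}\le\rho h_k,\qquad\text{and, if }q=3,\quad\|s_k\|^2\le\rho^{2/3}\epsilon.\tag{10}$$

*Step 1. There is an integer $W$ such that no $W$ consecutive steps are all plain, with $W=1$ for $q=2$ and $W=O(\ln(1/\epsilon))$ for $q=3$.*

In this step, $o(1)$ denotes a quantity that tends to zero with $\eta+\rho$, uniformly in $k$ and $\epsilon$. For a plain step put $\varphi(\tau)=f(x_k+\tau s_k)$. Then

$$\varphi'(0)=-h_k,\qquad \varphi'(1)=l_kh_k,\qquad \varphi(0)-\varphi(1)\ge\delta h_k .$$

If $q=2$, the trapezoidal rule and (10) give $\varphi(0)-\varphi(1)=(\frac12+o(1))h_k$. This contradicts $\delta>1/2$ for small $\eta,\rho$, so no step is plain.

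Let $q=3$ and $\chi=6\delta-3>0$. The formulas

$$\varphi''(0)=6(\varphi(1)-\varphi(0))-4\varphi'(0)-2\varphi'(1),$$
$$\varphi''(1)=6(\varphi(0)-\varphi(1))+2\varphi'(0)+4\varphi'(1)$$

are exact for cubic polynomials, so here they hold with error $O(\|s_k\|^4)$. Suppose that steps $k$ and $k+1$ are plain, and let $H=\nabla^2f(x_{k+1})$. Applying the second formula to step $k$ and the first to step $k+1$, we get

$$u_k^THu_k\ge\frac{1+\chi-o(1)}{h_k},\qquad u_{k+1}^THu_{k+1}\le\frac{1-\chi+o(1)}{h_{k+1}}.\tag{11}$$

Put $J_k=g_k^Tg_{k+1}/h_k$. This quantity plays the role of Joachimsthal's classical integral for geodesics on a quadric. Expanding $g$ about $x_{k+1}$ and using (10), we obtain

$$g_{k+1}^THu_{k+1}=J_{k+1}-(1+o(1))\frac{\|g_{k+1}\|^2}{h_{k+1}},\qquad g_{k+1}^THu_k=(1+o(1))\frac{\|g_{k+1}\|^2}{h_k}-J_k.\tag{12}$$

By (5) and the symmetry of $H$,

$$\gamma_k^2u_k^THu_k-u_{k+1}^THu_{k+1}=\frac{1+\gamma_kl_k}{\|g_{k+1}\|^2}\,g_{k+1}^TH(u_{k+1}+\gamma_ku_k).$$

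Insert (11) and (12), and use $\gamma_k=1+o(1)$ and $l_k=o(1)$. We can then fix $\eta\le\chi/2$ and $\rho$ so small that

$$J_{k+1}-\gamma_kJ_k\ge\frac\chi2\|g_{k+1}\|^2\Big(\frac1{h_k}+\frac1{h_{k+1}}\Big).\tag{13}$$

Let $Q_k=(\|g_k\|^2+\|g_{k+1}\|^2)/h_k$, so that $Q_k\ge2|J_k|$. If steps $i,\dots,j$ are plain, summing (13) over $i\le k<j$ gives

$$\frac\chi2\sum_{i<k<j}Q_k\le J_j-\gamma_iJ_i+\sum_{i<k<j}(1-\gamma_k)J_k\le\frac{Q_i+Q_j}2+\frac\chi4\sum_{i<k<j}Q_k.$$

Hence $\sum_{i\le k\le j}Q_k\ge(1+\chi/2)\sum_{i<k<j}Q_k$. Over $2m+1$ consecutive plain steps, the sum of the $Q_k$ is therefore at least $(1+\chi/2)^m$ times the middle term.

On the other hand, (4), (8) and $t_k\le k/\epsilon^2$ give $c\epsilon^2\le Q_k\le C\epsilon^{-6}$. Thus $(1+\chi/2)^m\le C\epsilon^{-12}$, and $m=O(\ln(1/\epsilon))$.

*Step 2. A bound for $t_k$.* For a constant $B\ge1$, put

$$b=\Big(\frac{\epsilon}{BW}\Big)^{q/(q-1)},\qquad K=\frac{\epsilon^2}{b^2},\qquad K_k=\epsilon^2t_k .$$

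Then $b\le\epsilon^{3/2}$, $K\ge W/\epsilon$ and $b^{1/q}=BW/\sqrt K$. Also $K_1\le1$ and $K_{k+1}\le\gamma_k^2K_k+1$. We claim that $K_k\le2K$ for all $k\le N+1$ if $B$ is large enough.

Otherwise, let $j$ be the first index with $K_j>2K$. Let $i$ be the least index such that $K_k\ge K$ for all $i\le k\le j$. Then $K_i\le K+1$, so $m:=j-i\ge K-1$.

Each step in $[i,j)$ increases $K_k$ by at most $1$, and a damped step increases it by at most $1-\eta K$. Hence at most $m/(\eta K)$ of these steps are damped. By Step 1, for small $\epsilon$ at least

$$\lfloor m/W\rfloor-\frac m{\eta K}\ge\frac m{2W}$$

of them are long. Each of these has length at least $(\rho b/2)^{1/q}$. Therefore

$$\sum_{k=i}^{j-1}\|s_k\|\ge\frac{cBm}{\sqrt K},\tag{14}$$

with $c$ independent of $B$.

Now let $e_k=u_k/\|u_k\|$. For $i\le k<j$ we have $\gamma_k>0$, because $K_{k+1}>1$. By (5) and (7),

$$\|e_{k+1}-e_k\|\le\frac{2\|u_{k+1}-\gamma_ku_k\|}{\|u_{k+1}\|}\le\frac4{\sqrt K}.$$

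Summation by parts and $m\ge\sqrt K$ give

$$\sum_{k=i}^{j-1}\|s_k\|=e_{j-1}^T(x_j-x_i)-\sum_{k=i+1}^{j-1}(e_k-e_{k-1})^T(x_k-x_i)\le\frac{5m\operatorname{diam}\Lambda}{\sqrt K}.$$

For a large constant $B$ this contradicts (14), which proves the claim.

*Step 3. Counting.* By Step 2, $t_k^{-1/2}\ge b/2$. Every long step thus has $h_k=\|s_k\|t_k^{-1/2}\ge cb^{1+1/q}$. By (4), there are at most $C(W/\epsilon)^{(q+1)/(q-1)}$ long steps. Step 1 now yields

$$N\le CW\Big(\epsilon^{-2}+(W/\epsilon)^{(q+1)/(q-1)}\Big),$$

which is the assertion for $q=2$ and for $q=3$. $\square$

### 3.3. Convergence of the Iterates and Its Rate

We return to arbitrary $0<\delta<\sigma<1$. Take $\epsilon=0$ and suppose that the algorithm does not terminate. Then $f_k$ decreases strictly to a limit $f_*$, and we put $\Delta_k=f_k-f_*>0$.

**Assumption 2.** *Every stationary point $\bar x\in\Lambda$ has a neighborhood on which $f$ is $C^2$ and, for some $\mu>0$,*

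$$2\mu\,(f(x)-f(\bar x))\le\|g(x)\|^2 .$$

This is a one-sided Łojasiewicz inequality with exponent $1/2$, or a local form of Polyak's condition [13]. It holds at every stationary point with nonsingular Hessian, including saddle points. It also allows nonisolated minimizers; see Rebjock and Boumal [14].

We control $t_k$ by adding a cross term to it, in the manner of the virial identity of mechanics. Write $a_+=\max\{a,0\}$.

**Lemma 2.** *For any vectors $X_k$ and numbers $E_k\ge0$, the sequence $V_k=E_kt_k+u_k^TX_k$ satisfies*

$$V_{k+1}\le\gamma_kV_k+\gamma_kD_k+\frac{2(1-\gamma_k)E_{k+1}+2(E_{k+1}-g_{k+1}^TX_{k+1})_+}{\|g_{k+1}\|^2},$$

*where $D_k=u_k^T(X_{k+1}-X_k)-(E_k-E_{k+1})t_k$.*

**Proof.** By (5),

$$V_{k+1}=\gamma_k^2E_{k+1}t_k+\gamma_ku_k^TX_{k+1}+(1+\gamma_kl_k)\frac{(1-\gamma_kl_k)E_{k+1}-g_{k+1}^TX_{k+1}}{\|g_{k+1}\|^2}.$$

Since $\gamma_k^2\le\gamma_k$, the first two terms sum to at most $\gamma_k(V_k+D_k)$. Apply (7) to the last term. $\square$

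The next lemma does not assume that the iterates stay near a stationary point.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. Then $\Delta_k=O(\|g_k\|^2)$, and $\Delta_kt_k=O(\Delta_k^{-\tau})$ for every $\tau>0$.*

**Proof.** *Step 1. Preliminaries.* The set $S=\{x\in\Lambda\mid g(x)=0,\ f(x)=f_*\}$ is compact, and it is nonempty by Theorem 1. A finite covering gives $\mu>0$ and a compact neighborhood $\Omega$ of $S$ on which $f$ is $C^2$ and $2\mu(f-f_*)\le\|g\|^2$. By compactness of $\Lambda$,

$$\operatorname{dist}(x,S)\to0\quad\text{as}\quad|f(x)-f_*|+\|g(x)\|\to0,\quad x\in\Lambda.\tag{15}$$

So for large $k$, either $x_k\in\Omega$ or $\|g_k\|$ exceeds a fixed positive number. In both cases $2\mu\Delta_k\le\|g_k\|^2$ for large $k$, which is the first assertion.

For $x\in\Omega$ and $H=\nabla^2f(x)$, let $\Phi(x)$ be obtained from $H$ by replacing each eigenvalue $\lambda$ by $1/\max\{\lambda,\mu\}$. Then $\Phi$ is continuous, commutes with $H$, and satisfies

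$$0\preceq\Phi\preceq I/\mu,\qquad\Phi H\preceq I,\qquad\Phi H\preceq H/\mu.\tag{16}$$

Write $g(x)=v+w$, where $v$ is the component in the eigenspaces with $\lambda>\mu$. Let $y=x-\Phi v$. Uniformly as $\operatorname{dist}(x,S)\to0$,

$$f(y)=f(x)-\tfrac12v^T\Phi v+o(\|g(x)\|^2),\qquad g(y)=w+o(\|g(x)\|).$$

The Łojasiewicz inequality at $y$, together with $\Phi w=w/\mu$, therefore gives

$$2(f(x)-f_*)\le g(x)^T\Phi(x)g(x)+o(\|g(x)\|^2).\tag{17}$$

*Step 2. Choice of $X_k$.* Fix $\eta\in(0,1)$. By the Weierstrass theorem, there is a matrix $M(x)$ with polynomial entries such that $\|M-\Phi\|\le\eta$ on $\Omega$. Since $\int^\infty dr/r$ diverges, there are $R=R(\eta)$ and a $C^1$ function $\psi:[0,\infty)\to[0,1]$ with

$$\psi=1\text{ on }[0,1/\eta],\qquad\psi=0\text{ on }[R,\infty),\qquad|r\psi'(r)|\le\eta.$$

Given an index $m$, define for $k\ge m$

$$G(v)=\psi\big(\|v\|/\sqrt{\Delta_m}\big)\,v,\qquad X_k=M(x_k)G(g_k),\qquad E_k=2\Delta_k .$$

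Below, $m$ exceeds a threshold depending on $\eta$. The constants $C$, and those in $O(\cdot)$, are independent of $\eta$, $m$ and $k$.

If $G(g_k)\ne0$, then $\|g_k\|\le R\sqrt{\Delta_m}$. By (15), all such $x_k$ are as close to $S$ as we wish once $m$ is large. In particular,

$$\|X_k\|\le C\min\{\|g_k\|,R\sqrt{\Delta_m}\}.\tag{18}$$

We also have

$$E_k-g_k^TX_k\le C\eta\|g_k\|^2.\tag{19}$$

Indeed, if $\|g_k\|\le\sqrt{\Delta_m}/\eta$, then $G(g_k)=g_k$ and (17) applies. Otherwise $E_k\le2\eta^2\|g_k\|^2$ and $g_k^TX_k\ge-\eta\|g_k\|^2$.

*Step 3. We show that*

$$\gamma_kD_k\le C(1-\gamma_k)+C\eta h_kt_k.\tag{20}$$

By (4), $(E_k-E_{k+1})t_k\ge2\delta h_kt_k=2\delta\|s_k\|\|u_k\|$. Choose $\rho>0$ so that $\Omega$ contains all points within $2\rho$ of $S$, and so that $\nabla^2f$ varies by at most $\eta$ between points of $\Omega$ at distance at most $\rho$.

If $G(g_k)=G(g_{k+1})=0$, then $D_k\le0$. If $\|s_k\|>\rho$, then (18) gives $D_k\le0$ for large $m$. In the remaining case the segment $[x_k,x_{k+1}]$ lies in $\Omega$. With $H=\nabla^2f(x_k)$, we then have

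$$g_{k+1}-g_k=Hs_k+O(\eta\|s_k\|),\qquad E_k-E_{k+1}=(1-l_k)h_k+O(\eta\|s_k\|^2).\tag{21}$$

The Jacobian of $G$ differs from $\psi I$ by at most $\eta$ in norm. Also, $M$ is Lipschitz on $\Omega$ and $\|G\|\le R\sqrt{\Delta_m}$. For large $m$, it follows that

$$X_{k+1}-X_k=\bar\psi\,\Phi(x_k)Hs_k+O(\eta\|s_k\|)\quad\text{for some }\bar\psi\in[0,1].$$

By (21), $u_k^THs_k=1+l_k+O(\eta h_kt_k)$. Thus (16) gives

$$u_k^T(X_{k+1}-X_k)\le\min\{h_kt_k,(1+l_k)/\mu\}+C\eta h_kt_k .$$

If $2\delta\mu h_kt_k\ge1+l_k$, this yields $D_k\le C\eta h_kt_k$. If $2\delta\mu h_kt_k<1+l_k$, we use (21), (6) and (7) to get

$$\gamma_kD_k\le\gamma_k|l_k|h_kt_k+C\eta h_kt_k(1+\gamma_kh_kt_k)\le\frac{1-\gamma_k}{2\delta\mu}+C\eta h_kt_k\Big(1+\frac1{2\delta\mu}\Big).$$

This proves (20).

*Step 4. Growth while $\Delta_k$ is halved.* Combining Lemma 2 with (19), (20), (8) and $E_k\le\|g_k\|^2/\mu$, we obtain

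$$V_{k+1}\le\gamma_kV_k+C(1-\gamma_k)+C\eta h_kt_k\le\max\{V_k,C\}+C\eta h_kt_k.\tag{22}$$

Let $m'$ be the first index with $\Delta_{m'}\le\Delta_m/2$. Put $Y_k=\Delta_kt_k$ and $\bar Y=\max_{m\le k\le m'}Y_k$. For $m\le k<m'$ we have $t_k\le2\bar Y/\Delta_m$, so (4) gives

$$\sum_{m\le k<m'}h_kt_k\le2\bar Y/\delta.$$

By (18), $|u_k^TX_k|\le CR\sqrt{\bar Y}+C$ for $m\le k\le m'$. At $k=m'$ this uses $\|u_k\|\le\|u_{k-1}\|+2/\|g_k\|$. Iterating (22) therefore gives

$$\bar Y\le Y_m+C\eta\bar Y+CR\sqrt{\bar Y}+C.$$

Now use $R\sqrt{\bar Y}\le\eta\bar Y+R^2/\eta$. Given $\tau>0$, we can fix $\eta$ so small that $\bar Y\le2^\tau Y_m+C_\tau$ for all large $m$, with $C_\tau$ independent of $m$.

Apply this to the successive blocks $[m,m']$, $[m',m'']$, and so on. On the $j$th block, $Y_k=O(2^{\tau j})$ and $\Delta_k=O(2^{-j})$, where the constants may now depend on $\tau$. Hence $Y_k=O(\Delta_k^{-\tau})$. $\square$

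**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm 1 with any $0<\delta<\sigma<1$.*

(i) *We have $\sum_k\|s_k\|<\infty$, and $x_k$ converges to a stationary point $x_*$. For every $p>0$,*

$$\|x_k-x_*\|+\|g_k\|=O(k^{-p}).$$

(ii) *Let $H=\nabla^2f(x_*)$, and suppose in addition that $g(x)=H(x-x_*)+O(\|x-x_*\|^{1+\nu})$ for some $\nu>0$, as is the case for a Hölder continuous Hessian. Then*

$$\limsup_{k\to\infty}\frac{\Delta_{k+1}}{\Delta_k}<1,\qquad\|x_k-x_*\|+\|g_k\|=O(\sqrt{\Delta_k}),\qquad\inf_k\frac{-g_k^Td_k}{\|g_k\|\|d_k\|}>0.$$

(iii) *In case* (ii)*, $H$ has a positive eigenvalue. Let $\underline\lambda$ and $\bar\lambda$ be its least and greatest positive eigenvalues. If $\sum_k|l_k|=\infty$, then*

$$\limsup_{k\to\infty}\frac{\Delta_{k+1}}{\Delta_k}\le1-\frac{\delta(1-\sigma)\underline\lambda}{3\bar\lambda}.$$

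**Proof.** (i) Let $0<\tau<1$. By Lemma 3 and (4),

$$\|s_k\|=h_k\sqrt{t_k}\le C(\Delta_k-\Delta_{k+1})\Delta_k^{-(1+\tau)/2}\le C\int_{\Delta_{k+1}}^{\Delta_k}r^{-(1+\tau)/2}\,dr.\tag{23}$$

Summing as in Łojasiewicz's length argument (see [8]), we find that the path has finite length and that $\|x_k-x_*\|=O(\Delta_k^{(1-\tau)/2})$ for some $x_*$. This point is stationary by Theorem 1.

By (8), $\Delta_k-\Delta_{k+1}\ge c\Delta_k^{1+\tau}$. Hence $\Delta_{k+1}^{-\tau}-\Delta_k^{-\tau}\ge c\tau$, and $\Delta_k=O(k^{-1/\tau})$. Since $\tau$ is arbitrary and $\|g_k\|\le L\|x_k-x_*\|$, part (i) follows.

(ii) and (iii). Write $\tilde O(\Delta_k^a)$ for a quantity that is $O(\Delta_k^{a-\tau})$ for every $\tau>0$. With $z_k=x_k-x_*$, we know that $z_k=\tilde O(\Delta_k^{1/2})$ and $t_k=\tilde O(\Delta_k^{-1})$. Consequently

$$g_k=Hz_k+\tilde O(\Delta_k^{(1+\nu)/2}),\qquad2\Delta_k=z_k^THz_k+\tilde O(\Delta_k^{1+\nu/2}).\tag{24}$$

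The second relation shows that $H$ has a positive eigenvalue. Using (24) at $k$ and $k+1$, we also get

$$2(\Delta_k-\Delta_{k+1})=(1-l_k)h_k+\tilde O(\Delta_k^{1+\nu/2}),\qquad h_ku_k^THu_k=1+l_k+\tilde O(\Delta_k^{\nu/2}).\tag{25}$$

Split $H=H_+-H_-$ into its positive and negative parts, and put $n_k=z_k^TH_-z_k$. By convexity,

$$2h_ku_k^TH_-z_k\le n_{k+1}-n_k\le2h_ku_k^TH_-z_{k+1}.\tag{26}$$

We claim that for all large $k$,

$$n_{k+1}\le n_k+\Delta_k^{1+\nu/2}.\tag{27}$$

If (27) fails, then $j=k+1$ satisfies

$$n_j>n_{j-1}\quad\text{and}\quad n_j\ge\Delta_j^{1+\nu/2}.\tag{28}$$

Let $j$ be any large index satisfying (28). Then $\|H_-z_j\|\ge c\Delta_j^{1/2+\nu/4}$, so (24) gives

$$g_j^TH_-z_j=-\|H_-z_j\|^2+\|H_-z_j\|\,\tilde O(\Delta_j^{(1+\nu)/2})<0.$$

Also $u_{j-1}^TH_-z_j>0$ by (26). Hence (5) and (7) give $u_j^TH_-z_j>0$, and (26) gives $n_{j+1}>n_j$. Thus (28) holds for $j+1$ as well. By induction $n_j$ increases forever, which contradicts $z_j\to0$. This proves (27).

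Let $\Pi$ be the orthogonal projector onto the range of $H_+$, and let $A=\Pi-H_-/\underline\lambda$. Then

$$A\preceq I,\qquad A\preceq H/\underline\lambda,\qquad HA\succeq H_+ .$$

We apply Lemma 2 with $X_k=Az_k$ and $E_k=z_k^TH_+z_k$. Put $a_k=\min\{h_kt_k,(1+l_k)/\underline\lambda\}>0$. By (25),

$$u_k^T(X_{k+1}-X_k)=h_ku_k^TAu_k\le a_k+\tilde O(\Delta_k^{\nu/2}).$$

By (24) and (27), $E_k-E_{k+1}\ge2(\Delta_k-\Delta_{k+1})-\tilde O(\Delta_k^{1+\nu/2})$. Together with (25) and $\Delta_k>\Delta_{k+1}$, this gives

$$(E_k-E_{k+1})t_k\ge(1-l_k)_+h_kt_k-\tilde O(\Delta_k^{\nu/2})\ge(1-l_k)a_k-\tilde O(\Delta_k^{\nu/2}).$$

Hence (6) yields

$$\gamma_kD_k\le\gamma_k|l_k|a_k+\tilde O(\Delta_k^{\nu/2})\le(1-\gamma_k)/\underline\lambda+\tilde O(\Delta_k^{\nu/2}).$$

Moreover, (24) gives

$$E_k-g_k^TX_k\le\tilde O(\Delta_k^{1+\nu/2}),\qquad \underline\lambda E_k\le\|Hz_k\|^2=\|g_k\|^2+\tilde O(\Delta_k^{1+\nu/2}).$$

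Since $\Delta_k=O(\|g_k\|^2)$, Lemma 2 now shows that

$$V_{k+1}-3/\underline\lambda\le\gamma_k\,(V_k-3/\underline\lambda)+\tilde O(\Delta_k^{\nu/2}).\tag{29}$$

The error terms are summable by (i), so $V_k$ is bounded above. If $\sum_k|l_k|=\infty$, then (6) gives $\prod_{k\ge j}\gamma_k=0$ for every $j$. In that case (29) implies $\limsup V_k\le3/\underline\lambda$.

It remains to bound $V_k$ from below. By (26), (27) and (8), $u_k^TH_-z_k\le\tilde O(\Delta_k^{\nu/2})$. Also $\|\Pi z_k\|^2\le E_k/\underline\lambda$. With $y_k=(\underline\lambda E_kt_k)^{1/2}$, we obtain

$$y_k^2-y_k\le\underline\lambda V_k+o(1),\qquad2\underline\lambda\Delta_kt_k\le y_k^2+o(1).$$

Thus $\Delta_kt_k$ is bounded. In case (iii) we get $\limsup\Delta_kt_k\le3/\underline\lambda$, because $y\ge0$ and $y^2-y\le3$ imply $y^2<6$.

By (25), $\bar\lambda h_kt_k\ge1-\sigma-o(1)$. Therefore

$$1-\frac{\Delta_{k+1}}{\Delta_k}\ge\frac{\delta h_k}{\Delta_k}\ge\frac{\delta(1-\sigma-o(1))}{\bar\lambda\,\Delta_kt_k},$$

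which proves both assertions about $\Delta_{k+1}/\Delta_k$. Estimate (23) now holds with $\tau=0$, so $\|z_k\|+\|g_k\|=O(\sqrt{\Delta_k})$. Hence $\|g_k\|^2t_k$ is bounded, which is the angle condition in (ii). $\square$

For smooth functions, Assumption 2 holds generically in the following sense.

**Corollary 1.** *Let $F\in C^3(R^n)$. For almost every $v\in R^n$, the function $f(x)=F(x)-v^Tx$ has this property: for every $x_1$ with bounded level set, all $0<\delta<\sigma<1$ and all Wolfe steps, Algorithm 1 with $\epsilon=0$ either stops at a stationary point or converges R-linearly to one.*

**Proof.** By Sard's theorem [15], the critical values of the $C^1$ map $\nabla F:R^n\to R^n$ form a null set. For every other $v$, all stationary points of $f$ have nonsingular Hessian. Hence Theorem 3(ii) applies. $\square$

## 4. A Sharpness Example

We show that Theorem 3(i) cannot be improved under its own assumptions. As in Powell's counterexamples [16], the iterates are prescribed first and the function is then fitted to them.

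**Theorem 4.** *Let $0<\delta<1/2$ and $\delta<\sigma<1$, and let $m_k\to\infty$ be any sequence. There are a strongly convex $f\in C^2(R^2)$ with Lipschitz gradient and a point $x_1$ for which exact steps satisfy (2), and Algorithm 1 with these steps has $\|g_k\|\ge k^{-m_k}$ for all large $k$.*

**Proof.** Choose a positive nonincreasing sequence $\varepsilon_k\to0$ with $\varepsilon_km_k\to\infty$ and $\varepsilon_1\le1/32$. We may take $\varepsilon_1$ as small as we wish. Start from orthonormal vectors $e_0,g_1$ and $u_0=0$, and define

$$u_k=u_{k-1}-\frac{g_k}{\|g_k\|^2},\qquad\omega_k=\frac1{\|u_k\|},\qquad e_k=\omega_ku_k,$$
$$x_k=g_k+\varepsilon_k\omega_ke_{k-1},\qquad g_{k+1}=x_k-(x_k^Te_k)e_k .$$

Put $T_k=\|g_k\|\|u_{k-1}\|$ and $K_k=1+T_k^2$. Since $g_k\perp e_{k-1}$, we have

$$\|g_k\|=\omega_k\sqrt{K_k},\qquad e_k=\frac{T_ke_{k-1}-g_k/\|g_k\|}{\sqrt{K_k}}.$$

Resolving $x_k$ along $e_k$ and its normal gives

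$$x_k^Te_k=-\omega_k\Big(1-\frac{\varepsilon_kT_k}{\sqrt{K_k}}\Big),\qquad T_{k+1}=\frac{\|g_{k+1}\|}{\omega_k}=T_k+\frac{\varepsilon_k}{\sqrt{K_k}}.\tag{30}$$

In particular $g_{k+1}\neq0$. The step $s_k=x_{k+1}-x_k$ is a positive multiple of $e_k$, of length at least $\omega_k/2$.

By (30), $0<K_{k+1}-K_k\le3\varepsilon_k$. Hence $K_k\le k$ and

$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=\frac{K_{k+1}-1}{K_k}\le1-\frac1{2K_k}.\tag{31}$$

So $g_k\to0$ and $x_k\to0$. Since $T_k\ge\varepsilon_1$ for $k\ge2$, (30) also gives $T_{k+1}^2\ge ck\varepsilon_k$ for some $c>0$. The sequence $\omega_k$ decreases from $\omega_1=1$, with $\omega_k^2/\omega_{k+1}^2=1+T_{k+1}^{-2}$. Therefore

$$\ln\omega_k^{-2}\le\sum_{i<k}\frac1{ci\varepsilon_i}\le\frac{1+\ln k}{c\varepsilon_k},$$

and $\|g_k\|\ge\omega_k\ge k^{-m_k}$ for large $k$.

Next we show that $\|x_j-x_k\|\ge\omega_k/32$ whenever $j>k$. There are two cases.

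(a) Let $j-k\le\sqrt{K_k}$. The angle between $e_{i-1}$ and $e_i$ is $\arcsin K_i^{-1/2}$, which is at most $\pi/(2\sqrt{K_k})$ for $i\ge k$. Hence $e_i^Te_k\ge0$ for $k\le i<j$, and $(x_j-x_k)^Te_k\ge\omega_k/2$.

(b) Let $j-k>\sqrt{K_k}$. For $0\le i-k<\sqrt{K_k}$ we have $K_i\le2K_k$, so (31) gives

$$\|g_j\|\le\|g_k\|\exp\big(-1/(8\sqrt{K_k})\big)\le\|g_k\|-\omega_k/16.$$

Since $\|x_j\|\le\|g_j\|+\omega_k/32$ and $\|x_k\|\ge\|g_k\|$, the claim follows.

Thus the closed balls with centers $x_k$ and radii $\omega_k/100$ are pairwise disjoint. Take a smooth function $\zeta$ supported in the ball of radius $1/100$ about the origin, with $\zeta(0)=1$, and define

$$f(x)=\tfrac12\|x\|^2-\sum_{k\ge1}\varepsilon_k\omega_k\,e_{k-1}^T(x-x_k)\,\zeta\Big(\frac{x-x_k}{\omega_k}\Big).$$

The terms of the series have disjoint supports and $C^2$ norms at most $C\varepsilon_k$, where $C$ depends only on $\zeta$. Since $\varepsilon_k\to0$, the series converges in $C^2$, and $\|\nabla^2f-I\|\le C\varepsilon_1$. For small $\varepsilon_1$, the function $f$ is therefore strongly convex with Lipschitz gradient.

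By construction, $\nabla f(x_k)=g_k$ and $g_{k+1}^Ts_k=0$, so the steps are exact. With exact steps, (3) gives $\theta_k=1$ and $\beta_k=\beta_k^{\rm FR}$. Hence $d_k=\|g_k\|^2u_k$ are the directions of Algorithm 1. Finally,

$$f_k-f_{k+1}\ge\tfrac12(1-C\varepsilon_1)\|s_k\|^2,\qquad-g_k^Ts_k\le(1+C\varepsilon_1)\|s_k\|^2 .$$

Since $\delta<1/2$, the conditions (2) hold for small $\varepsilon_1$. $\square$

## 5. Discussion of Results

The scope of the results can be described as follows.

(i) Theorems 1–3 use the formulas (3) only through Lemma 1. Its proof needs only $0\le\beta_k\le\beta_k^{\rm DY}$ and $\theta_k\ge1+|l_{k-1}|$. The three theorems therefore hold for every SCGM with these two properties.

(ii) Theorem 1 has no hypothesis beyond those of [6], whereas Theorems 2 and 3 have additional ones. We do not claim that $\|g_k\|\to0$ under Assumption 1 alone.

(iii) The condition $\delta>1/2$ in Theorem 2 is within the range allowed in [6], but it rejects exact steps on quadratics. Theorem 3 has no such restriction and covers the values $\delta=0.01$, $\sigma=0.1$ used in the experiments of [6].

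(iv) The rates in Theorem 3 are asymptotic, with implied constants that may depend on the run. The limit is stationary but is not asserted to be a minimizer.

## 6. Conclusions

The spectral parameter of the JYJLL-SCGM damps the previous direction whenever the line search is inexact. On bounded level sets, this gives the unmodified method complexity $O(\epsilon^{-2}\ln^3(1/\epsilon))$ for $C^4$ functions when $\delta>1/2$. For all Wolfe parameters, it gives linear convergence of the whole sequence under a Łojasiewicz inequality with exponent $1/2$ and a Hölder continuous Hessian. We leave open whether the logarithmic factor can be removed, and whether the bound $O(\epsilon^{-3})$ for $C^3$ functions is sharp.
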